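\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definiti}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\PI}{\mathbf{\Pi}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\wcl}[1]{\overline{#1}^{\,w^{**}}}

\begin{document}

\title{Relaxation in infinite convex programming\\ along the Baire classes of the bidual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
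The biconjugate relaxation of a convex program with countably many constraints can have a smaller value than the program itself. We ask how many successive weak* sequential limits are needed to reach this smaller value. Restricting the relaxation to the Baire classes of the bidual gives a nonincreasing transfinite sequence of values. We prove that every nonincreasing sequence occurs under the Slater condition, both for linear programs on suitable separable spaces and for Lipschitz convex programs on any space containing $C[0,1]$. On $C[0,1]$, two limits always suffice for Fr\'echet differentiable data, whereas G\^ateaux differentiability imposes no restriction. We also prove that the value obtained from all iterated limits admits no dual formula of sup--inf type.
\end{abstract}

\noindent\textbf{Keywords:} Infinite optimization, biconjugate relaxation, intrinsic Baire classes, Slater condition, duality theory

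\smallskip
\noindent\textbf{MSC Classification:} 90C34, 49J45, 46B10, 03E15

\section{Introduction}

Relaxed solutions of variational problems are usually produced as weak* limits of sequences. The biconjugate relaxation admits many more points, since it is posed on the whole bidual. This paper is about the difference between the two.

Let $f_k$, $k\ge0$, be continuous convex functions on a real Banach space $X$. We consider the program and its biconjugate relaxation
\[
(\Pb)\ \left\{\begin{array}{l}\inf\ f_0(x)\\ \text{s.t. } f_k(x)\le0,\ k\ge1,\\ \phantom{\text{s.t. }}x\in X,\end{array}\right.
\qquad
(\Pb^{**})\ \left\{\begin{array}{l}\inf\ f_0^{**}(z)\\ \text{s.t. } f_k^{**}(z)\le0,\ k\ge1,\\ \phantom{\text{s.t. }}z\in X^{**}.\end{array}\right.
\]
Correa, Hantoute and L\'opez \cite{CHL} showed that $v(\Pb^{**})<v(\Pb)$ is possible even if the Slater condition holds and $\sup_{k\ge1}f_k$ is continuous. Under these hypotheses they closed the gap by a reinforced relaxation, whose main new constraint is $f_\infty^{**}\le0$, with $f_\infty:=\limsup_kf_k$ \cite[Theorem 6]{CHL}. In their example on $c_0$ \cite[Example 2]{CHL}, the whole gap comes from the point $(1,1,\dots)$, which is the weak* limit of a sequence in $c_0$.

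Is one passage to the limit always enough to reveal the gap? If not, how is the gap distributed among the successive limits? Let $\B_\alpha(X)$ be the set of points of $X^{**}$ obtained from $X$ by $\alpha$ rounds of weak* sequential limits, and let $v_\alpha(\Pb)$ be the value of $(\Pb^{**})$ restricted to $\B_\alpha(X)$. Then
\begin{equation}\label{chain}
v(\Pb)=v_0(\Pb)\ge v_1(\Pb)\ge\dots\ge v_\alpha(\Pb)\ge\dots\ge v(\Pb^{**})\qquad(\alpha<\omega_1).
\end{equation}
We prove that there are no other relations between these numbers. Every nonincreasing transfinite sequence is the chain \eqref{chain} of a linear program on a separable space (Theorem \ref{linear}). It is also the chain of a convex program on any prescribed space containing $C[0,1]$, such as $\ell_\infty$ or $L_\infty[0,1]$ (Theorem \ref{convex}). All these programs satisfy the hypotheses of \cite[Theorem 6]{CHL}. Moreover, deciding whether some iterated limit reveals the gap is a $\Sig^1_2$-hard problem, and this rules out any Lagrangian-type formula for $\min_{\alpha<\omega_1}v_\alpha$ (Theorem \ref{nodual}).

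The classes $\B_\alpha(X)$ were studied by McWilliams \cite{Mc} and by Argyros, Godefroy and Rosenthal \cite{AGR}; see also \cite{OR,Ta}. The closest work we know is that of Pelczar-Barwacz, Silber and Wawrzycki \cite{PSW}, who construct separable spaces in which this hierarchy stops at any prescribed ordinal up to $\omega$. The length of the hierarchy does not settle our question, because countably many constraints need not detect it. In $C[0,1]$ all the classes are distinct, and yet $v_2(\Pb)=v(\Pb^{**})$ for every linear program (Proposition \ref{collapse}). Convex problems without Borel solutions are familiar from the theory of medial limits \cite{Me} and from Blackwell's theorem \cite{Bl}. We know of no earlier study of the values in \eqref{chain}.

Two ideas in the proofs are borrowed. The norm in Lemma \ref{gadget} uses $\ell_1$-sums over successive blocks, as in Azimi and Hagler \cite{AH}; compare \cite{PSW}. Lemma \ref{diffuse} is a quantitative form of Christensen's theorem that Borel measurable finitely additive measures on $\N$ are countably additive \cite{Ch}.

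Section \ref{s2} fixes the notation and recalls the tools. Linear programs are treated in Section \ref{s3}, and convex programs on spaces containing $C[0,1]$ in Section \ref{s4}. Section \ref{s5} draws the consequences for duality. Section \ref{s6} identifies cases where one or two limits suffice, and Section \ref{s7} concludes.

\section{Notation and preliminary results}\label{s2}

We write $\N=\{1,2,\dots\}$, $B_X$ for the closed unit ball, and $w^{**}$ for the topology $\sigma(X^{**},X^*)$. If $Z\subset X$ is a closed subspace, $Z^{**}$ is identified with $\wcl{Z}$. For a compact space $K$, a point $\omega\in K$ and $\phi\in C(K)^{**}$, we abbreviate $\phi(\delta_\omega)$ to $\phi(\omega)$.

The Cantor space is $\Ca:=\{0,1\}^\N$. The power set $2^N$ of a countable set $N$ carries the product topology. For a sequence $s$, the symbols $|s|$, $s|j$ and $sn$ denote its length, its first $j$ terms and its extension by $n$. Our notation for Borel and projective classes is that of \cite{Ke}.

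\begin{definiti}
Put $\B_0(X):=X$. For $1\le\alpha<\omega_1$, let $\B_\alpha(X)$ be the set of $w^{**}$-limits of sequences in $\bigcup_{\beta<\alpha}\B_\beta(X)$. We write $\B(X):=\bigcup_{\alpha<\omega_1}\B_\alpha(X)$ and, as a convention, $\B_{\omega_1}(X):=X^{**}$. The \emph{profile} of $(\Pb)$ is the function
\[
v_\alpha(\Pb):=\inf\{f_0^{**}(z):\ z\in\B_\alpha(X),\ f_k^{**}(z)\le0,\ k\ge1\},\qquad 0\le\alpha\le\omega_1 .
\]
Its \emph{Baire value} is $v_\B(\Pb):=\min_{\alpha<\omega_1}v_\alpha(\Pb)$. The program is \emph{regular} if the $f_k$ have a common Lipschitz constant and $\sup_{k\ge1}f_k(x_0)<0$ for some $x_0\in X$.
\end{definiti}

Thus $v_0(\Pb)=v(\Pb)$ and $v_{\omega_1}(\Pb)=v(\Pb^{**})$. Regularity and the profile are invariant under isomorphisms. The following standard facts follow by transfinite induction; see \cite{AGR} and \cite[24.3]{Ke}.

\begin{itemize}
\item[(B1)] The $\B_\alpha(X)$ are increasing linear subspaces, and $S^{**}\B_\alpha(X)\subset\B_\alpha(Y)$ for each operator $S:X\to Y$. Also $\B(\ell_1)=\ell_1$, by weak sequential completeness.
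\item[(B2)] If $u\in\B_\alpha(X)$ and $\alpha<\omega_1$, then $u\in\B_\alpha(Z)$ for some separable closed subspace $Z$. On $(B_{Z^*},w^*)$, the function $u$ is $\Sig^0_{\alpha+1}$-measurable.
\item[(B3)] Let $K$ be compact and metrizable. For $\alpha<\omega_1$, the class $\B_\alpha(C(K))$ consists of the bounded $\Sig^0_{\alpha+1}$-measurable functions, acting on measures by integration. Hence, if $X$ is a closed subspace of $C(K)$, a bounded sequence in $\B(X)$ that converges pointwise on $K$ is $w^{**}$-convergent.
\end{itemize}

We use three theorems of descriptive set theory.

\begin{itemize}
\item[(D1)] (Kuratowski; \cite[22.18, 22.20]{Ke}.) Let $1\le\gamma<\omega_1$ and let $B\subset\Ca$ be $\Del^0_{\gamma+1}$. There is a finer zero-dimensional Polish topology on $\Ca$, consisting of $\Sig^0_{\gamma+1}$ sets, in which $B$ is clopen.
\item[(D2)] (\cite[28.8]{Ke}.) A Borel subset of a product of two Polish spaces, all of whose vertical sections are nonempty and compact, contains the graph of a Borel map.
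\item[(D3)] (Saint Raymond \cite{SR}; \cite[24.20]{Ke}.) If $\pi:L\to H$ is a continuous surjection between compact metrizable spaces and $\pi^{-1}(B)$ is $\Sig^0_\xi$, then $B$ is $\Sig^0_\xi$.
\end{itemize}

Given a nonincreasing function $a:[0,\omega_1]\to\R$, we define its jumps by $w_\gamma:=\inf_{\beta<\gamma}a_\beta-a_\gamma$ for $1\le\gamma\le\omega_1$. We set $J:=\{\gamma:w_\gamma>0\}$ and $W:=a_0-a_{\omega_1}$. By transfinite induction,
\begin{equation}\label{jumps}
a_\beta=a_0-\sum_{\gamma\in J,\ \gamma\le\beta}w_\gamma\qquad(0\le\beta\le\omega_1).
\end{equation}
In particular, $J$ is countable and $\sum_{\gamma\in J}w_\gamma=W$.

\begin{lem}\label{approx}
Let $f_k$, $k\ge0$, be continuous and convex, and let $z\in X^{**}$ satisfy $f_k^{**}(z)\le c_k\in\R$ for all $k$. There is a bounded sequence $(x_n)\subset X$ with $\limsup_nf_k(x_n)\le c_k$ for all $k$. Every $w^{**}$-cluster point $z'$ of such a sequence satisfies $f_k^{**}(z')\le c_k$ for all $k$.
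\end{lem}

\begin{proof}
Let $q_n:=\max\{\|\cdot\|-\|z\|,\,f_0-c_0,\dots,f_n-c_n\}$. Biconjugation commutes with finite maxima of continuous convex functions \cite{FS}, so $\inf_Xq_n\le q_n^{**}(z)\le0$. Choose $x_n$ with $q_n(x_n)\le1/n$. The last assertion is the $w^{**}$-lower semicontinuity of $f_k^{**}$.
\end{proof}

\begin{lem}\label{penalty}
Let $D_1\supset D_2\supset\cdots$ be nonempty bounded convex subsets of $X\times\R$, let $M>0$, and put
\begin{equation}\label{hk}
h_k(x):=\inf\{M\|x-x'\|+r:\ (x',r)\in D_k\},\qquad D:=\bigcap_k\wcl{D_k}.
\end{equation}
Then the $h_k$ are convex, $M$-Lipschitz and nondecreasing in $k$, and
\[
\sup_kh_k^{**}(u)=\min\{M\|u-\phi\|+r:\ (\phi,r)\in D\}\qquad(u\in X^{**}).
\]
\end{lem}

\begin{proof}
The first assertions are clear. Let $\tilde h_k(u)$ be the minimum of $M\|u-\phi\|+r$ over the compact set $\wcl{D_k}$. This function is convex and $w^{**}$-lower semicontinuous. Its conjugate at $x^*\in X^*$ equals $\sup_{(x',r)\in D_k}(x^*(x')-r)$ if $\|x^*\|\le M$, and $+\infty$ otherwise. This is also $h_k^*(x^*)$, so $\tilde h_k=h_k^{**}$.

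If $c:=\sup_k\tilde h_k(u)$, the sets $\{(\phi,r)\in\wcl{D_k}:M\|u-\phi\|+r\le c\}$ are nonempty, compact and decreasing. Their intersection is therefore nonempty, which proves ``$\ge$''. The other inequality is trivial.
\end{proof}

\section{Relaxation theory for linear programs}\label{s3}

The coordinate functionals of $c_0$ tend to zero on $c_0$ but not at the point $(1,1,\dots)$ of its bidual. The next lemma postpones this failure of convergence to an arbitrary class.

\begin{lem}\label{gadget}
For every $1\le\gamma\le\omega_1$ there are a separable Banach space $E$, a sequence $(g_k)\subset B_{E^*}$ and a point $z\in\B_\gamma(E)$, with $\|z\|\le1$, such that
\begin{itemize}
\item[(i)] $z(g_k)=1$ for all $k$;
\item[(ii)] $\lim_ku(g_k)=0$ for all $u\in\B_\beta(E)$ and all $\beta<\gamma$.
\end{itemize}
\end{lem}

\begin{proof}
For $\gamma=1$, take $E=c_0$, $g_k(x)=x_k$ and $z=(1,1,\dots)$. For $\gamma=\omega_1$, take $E=\ell_1$ and $g_k(x)=\sum_{n\ge k}x_n$, let $z$ be a $w^{**}$-cluster point of the unit vectors, and use (B1).

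For $2\le\gamma<\omega_1$ we argue by induction. Choose ordinals $1\le\gamma_n<\gamma$ such that each $\beta<\gamma$ satisfies $\beta\le\gamma_n$ for all large $n$. Let $E_n$, $(g_{n,k})_k$ and $z_n$ be given by the lemma for $\gamma_n$, and put $g_{n,\infty}:=0$.

\emph{The space.} Let $E_{00}$ be the algebraic direct sum of the $E_n$. We regard elements of $E_n^*$ as functionals on $E_{00}$ acting on the $n$th coordinate. For $A\subset\N$ and $n\ge\min A$, let $n^-:=\max(A\cap[1,n])$. Let $n^+$ be the \emph{second} smallest element of $A\cap(n,\infty)$, with $n^+:=\infty$ if there is none. For $N\in\N$ and $\theta\in[-1,1]^\N$, define
\[
G_N:=\sum_{n\ge N}g_{n,1},\qquad
\psi_{A,\theta}:=\frac12\sum_{n\ge\min A}\theta_{n^-}\,(g_{n,1}-g_{n,n^+}),
\]
with $\psi_{\emptyset,\theta}:=0$. Let $\Xi$ consist of all the $G_N$, all the $\psi_{A,\theta}$ and all the balls $B_{E_n^*}$.

For fixed $n$, the map $A\mapsto n^+\in\N\cup\{\infty\}$ is continuous, and $n^-$ depends only on $A\cap[1,n]$. Also $g_{n,k}\to0$ pointwise on $E_n$ as $k\to\infty$. Hence $(A,\theta)\mapsto\psi_{A,\theta}(x)$ is continuous for each $x\in E_{00}$. Since $x$ vanishes on $G_n$ and on $B_{E_n^*}$ for large $n$, the set $\Xi$ is compact for pointwise convergence on $E_{00}$.

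Let $E$ be the completion of $E_{00}$ under $\|x\|:=\max_{\psi\in\Xi}|\psi(x)|$. Each $E_n$ embeds isometrically in $E$, and the coordinate projections are contractive. Thus $E$ is separable, $\Xi\subset B_{E^*}$ is metrizable, and $E$ is a closed subspace of $C(\Xi)$. We shall prove (i) and (ii) for the sequence $(G_N)$.

\emph{Proof of (i).} The points $z_n\in\B_{\gamma_n}(E)$ have norm at most $1$ and converge pointwise on $\Xi$. Indeed:
\begin{itemize}
\item $z_n$ vanishes on $B_{E_m^*}$ for $n\ne m$;
\item $z_n(G_N)=1$ for $n\ge N$;
\item $z_n(\psi_{A,\theta})=0$ for all $n$ if $A$ is infinite or empty, while $z_n(\psi_{A,\theta})=\frac12\theta_{\max A}$ for $n\ge\max A$ otherwise.
\end{itemize}
By (B3), $(z_n)$ has a $w^{**}$-limit $z\in\B_\gamma(E)$. It satisfies $\|z\|\le1$ and $z(G_N)=1$ for all $N$.

\emph{Proof of (ii).} We use induction on $\beta<\gamma$. The case $\beta=0$ follows from the density of $E_{00}$. Let $\beta\ge1$ and $u=\lim_iu_i$, where each $u_i$ has class less than $\beta$. Fix $n_0$ such that $\gamma_n\ge\beta$ for $n\ge n_0$. The two induction hypotheses and (B1) give, for each $i$,
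\begin{equation}\label{two}
\lim_Nu_i(G_N)=0,\qquad \lim_ku_i(g_{n,k})=0\quad(n\ge n_0).
\end{equation}
Suppose that, for some $\delta>0$, the set $I:=\{N\ge n_0:|u(G_N)|>\delta\}$ is infinite. Pick $N_1\in I$. Given $N_j\in I$, use the convergence of $(u_i)$ and \eqref{two} to choose, in this order, $i_j\ge j$, $M_j>N_j$, and $N_{j+1}\in I$ with $N_{j+1}>M_j$, such that
\[
|u_{i_j}(G_{N_j})|>\delta,\qquad |u_{i_j}(G_{M_j})|<\frac\delta4,\qquad
\Big|\sum_{N_j\le n<M_j}u_{i_j}(g_{n,N_{j+1}})\Big|<\frac\delta4 .
\]
Then the functionals
\[
p_j:=\sum_{N_j\le n<M_j}(g_{n,1}-g_{n,N_{j+1}})=G_{N_j}-G_{M_j}-\sum_{N_j\le n<M_j}g_{n,N_{j+1}}
\]
satisfy $|u_{i_j}(p_j)|>\delta/2$.

Take $A:=\{N_1,M_1,N_2,M_2,\dots\}$, with $\theta_{M_j}=0$ and arbitrary signs $\theta_{N_j}$. Then $\psi_{A,\theta}=\frac12\sum_j\theta_{N_j}p_j$ on $E_{00}$. Hence $Sx:=(p_j(x))_j$ defines an operator $S:E\to\ell_1$ of norm at most $2$. By (B1), the points $S^{**}u_i$ and $S^{**}u$ belong to $\ell_1$. So $S^{**}u_i\to S^{**}u$ weakly in $\ell_1$, and therefore in norm, by Schur's theorem. It follows that
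\[
|u_{i_j}(p_j)|\le\|S^{**}u_{i_j}-S^{**}u\|+|u(p_j)|\longrightarrow0,
\]
a contradiction.
\end{proof}

We can now describe all the profiles of linear programs.

\begin{theo}\label{linear}
Let $a:[0,\omega_1]\to\R$ be nonincreasing. There is a regular program $(\Pb)$ with affine data, on a separable Banach space, such that
\[
v_\alpha(\Pb)=a_\alpha\quad\text{for all }0\le\alpha\le\omega_1 .
\]
\end{theo}

\begin{proof}
A constant profile is obtained from a constant objective, so we assume $J\ne\emptyset$. For $\gamma\in J$, let $E_\gamma$, $(g_{\gamma,k})_k$ and $z_\gamma$ be given by Lemma \ref{gadget}. On $X:=(\bigoplus_{\gamma\in J}E_\gamma)_{c_0}\times\R$, consider
\[
(\Pb)\ \left\{\begin{array}{l}
\inf\ a_0+Wy-\sum_{\gamma\in J}w_\gamma\,g_{\gamma,1}(x_\gamma)\\[2pt]
\text{s.t. } g_{\gamma,1}(x_\gamma)-g_{\gamma,k}(x_\gamma)-y\le0,\quad \gamma\in J,\ k\ge1,\\[2pt]
\phantom{\text{s.t. }} g_{\gamma,1}(x_\gamma)-1\le0,\quad \gamma\in J .
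\end{array}\right.
\]
It is regular, with Slater point $(x,y)=(0,1)$. Its relaxation is given by the same formulas on $X^{**}$.

Let $(u,y)\in\B_\beta(X)$ be feasible. The coordinates $u_\gamma$ of $u$ belong to $\B_\beta(E_\gamma)$. Taking $k=1$ gives $y\ge0$. Letting $k\to\infty$ gives $u_\gamma(g_{\gamma,1})\le y$ whenever $\gamma>\beta$. By \eqref{jumps}, the objective is at least
\[
a_0+Wy-\sum_{\gamma\le\beta}w_\gamma-y\sum_{\gamma>\beta}w_\gamma\ \ge\ a_\beta .
\]
Conversely, for each finite $F\subset J\cap[1,\beta]$, the point $(\sum_{\gamma\in F}z_\gamma,0)\in\B_\beta(X)$ is feasible and has value $a_0-\sum_{\gamma\in F}w_\gamma$. The infimum of these values is $a_\beta$.
\end{proof}

\begin{rem}
With $E$ and $(g_k)$ as in Lemma \ref{gadget}, minimize $y$ subject to $y\ge0$ and $1-g_k(x)-y\le0$, $k\ge1$. Here $f_\infty(x,y)=1-y$, exactly as in \cite[Example 2]{CHL}. The reinforcing constraint $f_\infty^{**}\le0$ holds automatically at all relaxed feasible points of class less than $\gamma$. It first fails at class $\gamma$, where the value drops from $1$ to $0$.
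\end{rem}

\section{Convex programs on spaces containing $C[0,1]$}\label{s4}

In this section the space is prescribed. We encode the problem of selecting a branch in each of a family of trees. Relaxed solutions will be finitely additive selections, and measurability will force them to be close to genuine ones.

\begin{definiti}
A \emph{scheme} is a family $U=(U_s)_{s\in\N^{<\N}}$ of clopen subsets of $\Ca$ such that $U_{sn}\subset U_s$ for all $s$ and $n$, and $\bigcup_{|s|=j}U_s=\Ca$ for all $j\ge0$. A \emph{branch over} $t\in\Ca$ is a $\xi\in\N^\N$ with $t\in U_{\xi|j}$ for all $j$. A \emph{selector} is a map $\sigma:\Ca\to\N^\N$ such that $\sigma(t)$ is a branch over $t$ for every $t$.
\end{definiti}

Let $\Omega:=\{(j,t,A):j\in\N,\ t\in\Ca,\ A\subset\N^j\}$ be the topological sum of the compact spaces $\Ca\times2^{\N^j}$. For $1\le n\le\infty$ and $\tau:\Ca\to\N^n$, define a function on $\Omega$ by
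\[
x_\tau(j,t,A):=\begin{cases}1&\text{if } j\le n\text{ and }\tau(t)|j\in A,\\0&\text{otherwise.}\end{cases}
\]
We call $\tau$ \emph{admissible of length $n$} if $n<\infty$, $\tau$ is continuous, and $t\in U_{\tau(t)}$ for all $t$. By compactness, there are admissible maps of every length. Hence
\[
C_k(U):=\operatorname{co}\{x_\tau:\ \tau\text{ is admissible of length at least }k\}
\]
is a decreasing sequence of nonempty bounded convex subsets of $C_0(\Omega)$.

A function $\phi:\Omega\to\R$ is a \emph{generalized selector of mass} $\lambda\in[0,1]$ if, for all $j$ and $t$:
\begin{itemize}
\item[(S1)] $\phi(j,t,\cdot)$ is a nonnegative finitely additive measure on $\N^j$ of total mass $\lambda$;
\item[(S2)] $\phi(j,t,A)=\phi(j+1,t,A\times\N)$ for all $A\subset\N^j$;
\item[(S3)] $\phi(j,t,\{s\})=0$ whenever $s\in\N^j$ and $t\notin U_s$.
\end{itemize}
The elements of $\lambda C_k(U)$ satisfy these conditions for $j<k$.

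\begin{lem}\label{inclosure}
If $\sigma$ is a Borel selector, then $x_\sigma\in\wcl{C_k(U)}$ for all $k$.
\end{lem}

\begin{proof}
It suffices to approximate $x_\sigma$ in $L_1(\mu)$ for each finite positive measure $\mu$ on $\Omega$. Let $\nu$ be the image of $\mu$ on $\Ca$, and let $\eta>0$. Choose $n\ge k$ with $\mu(\{j>n\})<\eta$. Choose finitely many compact sets $F_s\subset\{t:\sigma(t)|n=s\}$ that cover $\Ca$ up to $\nu$-measure $\eta$. There are disjoint clopen sets $V_s$ with $F_s\subset V_s\subset U_s$.

Let $\tau$ equal $s$ on $V_s$, and coincide elsewhere with some admissible map of length $n$. Then $\tau$ is admissible, and $x_\tau=x_\sigma$ outside a set of $\mu$-measure at most $2\eta$.
\end{proof}

\begin{lem}\label{diffuse}
Let $m$ be a nonnegative finitely additive measure on all subsets of a countable set $N$. If $|u-m|\le\eps$ for some Borel function $u:2^N\to\R$, then
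\[
\sum_{n\in N}m(\{n\})\ge m(N)-2\eps .
\]
\end{lem}

\begin{proof}
Subtracting the continuous function $A\mapsto\sum_{n\in A}m(\{n\})$ from $m$ and $u$, we may assume that $m$ vanishes on finite sets. Fix $\eta>0$. For some $c$, the Borel set $\{|u-c|\le\eta\}$ is nonmeager. Its saturation $G$ under finite changes is comeager, by the topological zero--one law, and $|m-c|\le\eps+\eta$ on $G$.

Fix $r\ge2$. For $1\le i\le r$, the maps $p\mapsto p^{-1}(i)$ and $p\mapsto N\setminus p^{-1}(i)$ from $\{1,\dots,r\}^N$ to $2^N$ are continuous and open, so the preimages of $G$ are comeager. Hence $N$ can be partitioned into $r$ sets which, together with their complements, belong to $G$. One of them, say $A$, has $m(A)\le m(N)/r$. Therefore
\[
(1-2/r)\,m(N)\le m(N\setminus A)-m(A)\le2(\eps+\eta).
\]
Let $r\to\infty$ and $\eta\to0$.
\end{proof}

The point of the following lemma is that the errors in Lemma \ref{diffuse} do not accumulate along the levels $j$.

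\begin{lem}\label{rigid}
Let $\phi$ be a generalized selector of mass $\lambda$, and suppose that $|u-\phi|\le\eps$ for some Borel function $u:\Omega\to\R$.
\begin{itemize}
\item[(i)] If the scheme has exactly one selector $\sigma$, then $|\phi-\lambda x_\sigma|\le2\eps$ on $\Omega$.
\item[(ii)] If $\lambda>4\eps$, then the scheme has a Borel selector.
\end{itemize}
\end{lem}

\begin{proof}
Call $b:\N^{<\N}\to[0,1]$ a \emph{subflow at $t$} if $b(s)\ge\sum_nb(sn)$ for all $s$, and $b(s)=0$ whenever $t\notin U_s$. For such $b$, put
\[
\hat b(s):=\lim_{j\to\infty}\sum\{b(s'):\ s'\text{ extends }s,\ |s'|=j\}.
\]
The sums are nonincreasing in $j$, so $\hat b\le b$. Dominated convergence, with the summable bound $b(sn)$, gives $\hat b(s)=\sum_n\hat b(sn)$. Consequently, every $s$ with $\hat b(s)>0$ extends to a branch over $t$.

Set $b_t(\emptyset):=\lambda$, and $b_t(s):=\phi(|s|,t,\{s\})$ for $s\ne\emptyset$. By (S1)--(S3), $b_t$ is a subflow at $t$. Lemma \ref{diffuse} gives
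\begin{equation}\label{level}
\sum_{|s|=j}b_t(s)\ge\lambda-2\eps\quad\text{for all }j,\qquad\text{and so}\qquad\hat b_t(\emptyset)\ge\lambda-2\eps .
\end{equation}

(i) Here $\sigma(t)$ is the only branch over $t$, so $\hat b_t$ vanishes off its initial segments. Thus $b_t(\sigma(t)|j)\ge\hat b_t(\sigma(t)|j)=\hat b_t(\emptyset)\ge\lambda-2\eps$. By (S1), $\phi(j,t,A)$ lies in $[\lambda-2\eps,\lambda]$ if $\sigma(t)|j\in A$, and in $[0,2\eps]$ otherwise.

(ii) Let $Q_t$ be the set of subflows $b$ at $t$ such that $|\sum_{s\in A}b(s)-u(j,t,A)|\le\eps$ for all $j\ge1$ and all \emph{finite} $A\subset\N^j$. This is a compact subset of $[0,1]^{\N^{<\N}}$ containing $b_t$, and the relation $b\in Q_t$ is Borel in $(t,b)$. By (D2), there is a Borel choice $t\mapsto c_t\in Q_t$.

The sums of $c_t$ and $b_t$ over a finite subset of $\N^j$ differ by at most $2\eps$. So \eqref{level} yields $\hat c_t(\emptyset)\ge\lambda-4\eps>0$. Starting at $\emptyset$, repeatedly extend $s$ by the least $n$ with $\hat c_t(sn)>0$. This defines a Borel selector.
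\end{proof}

We also need to pass from $C(K)$ to a larger space in which it may be uncomplemented.

\begin{lem}\label{transfer}
Let $K$ be compact and metrizable, and let $C(K)\subset X$ isometrically. Suppose that $\phi\in C(K)^{**}$, $u\in\B_\beta(X)$ with $\beta<\omega_1$, and $\|u-\phi\|\le\eps$.
\begin{itemize}
\item[(i)] There is a Borel function $\tilde u:K\to\R$ with $|\tilde u-\phi|\le\eps$ on $K$.
\item[(ii)] Let $H\subset K$ be compact and $B\subset H$. If $\phi\ge p$ on $B$ and $\phi\le q$ on $H\setminus B$, where $p-q>2\eps$, then $B$ is $\Del^0_{\beta+1}$ in $H$.
\end{itemize}
\end{lem}

\begin{proof}
By (B2), $u\in\B_\beta(Z)$ for a separable closed subspace $Z\supset C(K)$. Let $L$ be the set of $z^*\in B_{Z^*}$ whose restriction to $C(K)$ is a point evaluation, at a point denoted by $\pi(z^*)$. Then $L$ is $w^*$-compact and metrizable. The map $\pi:L\to K$ is continuous, and it is onto by the Hahn--Banach theorem. On $L$, the function $u$ is $\Sig^0_{\beta+1}$-measurable and $|u-\phi\circ\pi|\le\eps$.

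For (i), compose $u$ with a Borel section of $\pi$, given by (D2). For (ii), put $c:=(p+q)/2$. Within $\pi^{-1}(H)$ we have $\pi^{-1}(B)=\{u>c\}$ and $\pi^{-1}(H\setminus B)=\{u<c\}$, and (D3) applies to both sets.
\end{proof}

The main result of this section follows.

\begin{theo}\label{convex}
Suppose that $X$ contains an isomorphic copy of $C[0,1]$, and let $a:[0,\omega_1]\to\R$ be nonincreasing. There is a regular program $(\Pb)$ on $X$, with affine objective, such that
\[
v_\alpha(\Pb)=a_\alpha\quad\text{for all }0\le\alpha\le\omega_1 .
\]
If $X$ is separable, the constraint functions can be taken G\^ateaux differentiable.
\end{theo}

\begin{proof}
Again we assume $J\ne\emptyset$.

\emph{Step 1: one scheme $U^\gamma$ for each jump.} Let $\gamma\in J$ be countable. Choose $B_\gamma\subset\Ca$ in $\Sig^0_\gamma\setminus\PI^0_\gamma$. This set is $\Del^0_{\gamma+1}$, but it is not $\Del^0_{\beta+1}$ for any $\beta<\gamma$. Endow $\Ca$ with the topology given by (D1). Like every zero-dimensional Polish space, it admits a homeomorphism $e$ onto a closed subset of $\N^\N$ \cite[7.8]{Ke}. Let $\sigma_\gamma(t)$ be the sequence $e(t)$ preceded by $1$ if $t\in B_\gamma$, and by $2$ otherwise.

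For the usual topology of $\Ca$, the map $\sigma_\gamma$ is $\Sig^0_{\gamma+1}$-measurable. It has closed graph, since it has closed range and a continuous inverse. For $s\in\N^j$, put
\[
U^\gamma_s:=\{t\in\Ca:\ t'|j=t|j\text{ and }\sigma_\gamma(t')|j=s\text{ for some }t'\in\Ca\}.
\]
This is a scheme. A sequence $\xi$ is a branch over $t$ exactly when $(t,\xi)$ lies in the closure of the graph of $\sigma_\gamma$. So $\sigma_\gamma$ is the only selector. The function $z_\gamma:=x_{\sigma_\gamma}$ is $\Sig^0_{\gamma+1}$-measurable, because each of its two level sets is a countable union of products of a set $\{t:\sigma_\gamma(t)|j=s\}$ with a clopen set. By Lemma \ref{inclosure}, $z_\gamma\in\bigcap_k\wcl{C_k(U^\gamma)}$.

If $\gamma=\omega_1\in J$, put $U_s^\gamma:=\Ca$ when $s=\emptyset$ or $|s|\le s_1$, and $U_s^\gamma:=\emptyset$ otherwise. This scheme has no branches. By compactness, we can choose $z_\gamma\in\bigcap_k\wcl{C_k(U^\gamma)}$.

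\emph{Step 2: the program.} Let $K$ be the one-point compactification of $J\times\Omega$, with $J$ discrete. Functions attached to $U^\gamma$ are placed on $\{\gamma\}\times\Omega$ and extended by zero. Then $C_k(U^\gamma)\subset C(K)$, and $z_\gamma\in\B_\gamma(C(K))$ by (B3).

The separable space $C(K)\times\R$ embeds in $C[0,1]$, hence in $X$. We may thus write $X=Y\times\R$, where $Y$ contains a copy of $C(K)$. After renorming $Y$, this copy is isometric. Define
\[
D_k:=\Big\{\Big(\sum_\gamma\lambda_\gamma c_\gamma,\ a_0-\sum_\gamma w_\gamma\lambda_\gamma\Big):\
\lambda\in[0,1]^J\text{ finitely supported},\ c_\gamma\in C_k(U^\gamma)\Big\}.
\]
These subsets of $Y\times\R$ are convex, bounded and decreasing, and they contain $(0,a_0)$. Let $h_k:Y\to\R$ and $D$ be given by \eqref{hk}, with $M:=6W$. The program
\begin{equation}\label{epi}
\inf\ y\quad\text{s.t.}\quad h_k(x)-y\le0,\ k\ge1,\quad (x,y)\in Y\times\R,
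\end{equation}
is regular, with Slater point $(0,a_0+1)$. By Lemma \ref{penalty},
\begin{equation}\label{value}
v_\beta(\Pb)=\inf\{6W\|u-\phi\|+r:\ u\in\B_\beta(Y),\ (\phi,r)\in D\}.
\end{equation}

\emph{Step 3: the upper bound.} For a finite set $F\subset J\cap[1,\beta]$, the point $u:=\sum_{\gamma\in F}z_\gamma$ belongs to $\B_\beta(Y)$, and $(u,a_0-\sum_{\gamma\in F}w_\gamma)\in D$. So \eqref{jumps} and \eqref{value} give $v_\beta(\Pb)\le a_\beta$.

\emph{Step 4: the lower bound.} Let $u\in\B_\beta(Y)$, $(\phi,r)\in D$ and $\eps:=\|u-\phi\|$. The point $(\phi,r)$ is the limit of a net of points of $D_{k_i}$ with $k_i\to\infty$. Passing to a subnet, their coefficients converge to some $\lambda\in[0,1]^J$. Then $r=a_0-\sum_\gamma w_\gamma\lambda_\gamma$, and on $\{\gamma\}\times\Omega$ the function $\phi$ is a generalized selector of $U^\gamma$ of mass $\lambda_\gamma$. We claim that
\begin{equation}\label{six}
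\lambda_\gamma\le6\eps\qquad\text{for all }\gamma\in J\text{ with }\gamma>\beta .
\end{equation}
For such $\gamma$ we have $\beta<\omega_1$, so Lemma \ref{transfer}(i) allows us to apply Lemma \ref{rigid}. If $\gamma=\omega_1$, there is no selector, and Lemma \ref{rigid}(ii) gives $\lambda_\gamma\le4\eps$.

If $\gamma<\omega_1$, identify $\Ca$ with the compact set $H:=\{(\gamma,1,t,\{1\}):t\in\Ca\}$, on which $z_\gamma$ is the characteristic function of $B_\gamma$. By Lemma \ref{rigid}(i), $\phi\ge\lambda_\gamma-2\eps$ on $B_\gamma$ and $\phi\le2\eps$ on $H\setminus B_\gamma$. If $\lambda_\gamma>6\eps$, Lemma \ref{transfer}(ii) would show that $B_\gamma$ is $\Del^0_{\beta+1}$, which is false. This proves \eqref{six}. Therefore
\[
6W\eps+r\ \ge\ 6W\eps+a_0-\sum_{\gamma\le\beta}w_\gamma-6\eps\sum_{\gamma>\beta}w_\gamma\ \ge\ a_\beta ,
\]
and $v_\beta(\Pb)\ge a_\beta$.

\emph{Step 5: smoothing.} If $Y$ is separable, it has an equivalent norm $|\cdot|$ whose dual norm $|\cdot|_*$ is strictly convex. Let $\bar h_k$ be the infimal convolution of $h_k$ and $\frac k2|\cdot|^2$. It is convex and $M$-Lipschitz, and $h_k-c/k\le\bar h_k\le h_k$ for some constant $c$. Its conjugate $h_k^*+\frac1{2k}|\cdot|_*^2$ is strictly convex on its domain. So the subdifferentials of $\bar h_k$ are singletons, and $\bar h_k$ is G\^ateaux differentiable. Since $(h_k)$ is nondecreasing, $\sup_k\bar h_k^{**}=\sup_kh_k^{**}$. Replacing $h_k$ by $\bar h_k$ in \eqref{epi} therefore preserves the profile.
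\end{proof}

\section{Relationship with duality}\label{s5}

A Lagrangian or Fenchel duality theorem expresses an optimal value as a supremum, over multipliers, of an infimum. We show that the Baire value has no expression of this kind.

Let $K_0$ be the one-point compactification of $\Omega$; it is homeomorphic to $\Ca$. Let $\mathcal H$ be the set of sequences $h=(h_k)$ of convex $6$-Lipschitz functions on $C(K_0)$ with $0\le h_k(0)\le1$. With the topology of pointwise convergence, $\mathcal H$ is compact and metrizable. We denote by $(\Pb_h)$ the regular program \eqref{epi} with $Y=C(K_0)$.

Both ends of the profile are Borel functions of $h$. Indeed, using Lemma \ref{approx} for the second formula,
\[
v(\Pb_h)=\inf_x\sup_kh_k(x),\qquad
v(\Pb_h^{**})=\inf_{R\in\N}\,\sup_{n}\,\inf_{\|x\|\le R}\,\max_{k\le n}h_k(x),
\]
and $x$ can be restricted to countable dense sets.

Let $\mathrm{Tr}$ be the Polish space of nonempty trees on $\N\times\N$, and let $[T]\subset\N^\N\times\N^\N$ be the set of branches of $T$. Let $\mathrm{FBU}$ be the set of $T\in\mathrm{Tr}$ such that $[T]$ contains the graph of a Borel map defined on all of $\N^\N$. We use the fact that $\mathrm{FBU}$ is $\Sig^1_2$-complete; see Adams and Kechris \cite[Section 5]{AK}.

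\begin{theo}\label{nodual}
There is a Borel map $T\mapsto h^T$ from $\mathrm{Tr}$ to $\mathcal H$ such that
\[
v(\Pb_{h^T})=1,\qquad v(\Pb_{h^T}^{**})=0,\qquad
v_\B(\Pb_{h^T})=\begin{cases}0&\text{if }T\in\mathrm{FBU},\\1&\text{otherwise.}\end{cases}
\]
Consequently, there are no Polish spaces $Q$, $Q'$ and Borel function $L:\mathcal H\times Q\times Q'\to[-\infty,+\infty]$ such that
\begin{equation}\label{supinf}
v_\B(\Pb_h)=\sup_{q\in Q}\,\inf_{q'\in Q'}L(h,q,q')\quad\text{for all }h\in\mathcal H .
\end{equation}
\end{theo}

\begin{proof}
The map $\iota(p):=0^{p_1-1}10^{p_2-1}1\cdots$ is a homeomorphism of $\N^\N$ onto the complement in $\Ca$ of a countable dense set $\{t^2,t^3,\dots\}$. Fix a bijection between $\N$ and $\N\times\N$. Given $T$, put $U_\emptyset:=\Ca$, and define $U_s$ for $|s|=j\ge1$ as follows.
\begin{itemize}
\item If $s_1\ge2$, then $U_s:=\{t:t|j=t^{s_1}|j\}$.
\item If $s_1=1$, read $(s_2,\dots,s_j)$ as a pair $(p,p')$ of sequences of length $j-1$. If $(p,p')\in T$, let $U_s$ be the set of $t$ beginning with $0^{p_1-1}1\cdots0^{p_{j-1}-1}1$. Otherwise, let $U_s:=\emptyset$.
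\end{itemize}
The density of $\{t^n\}$ gives the covering property, so $U$ is a scheme. The sequence $(n,1,1,\dots)$ is a branch over $t^n$. The branches over $\iota(p)$ are exactly the codes of the pairs $(p,p')\in[T]$, preceded by $1$. Hence $U$ has a Borel selector if and only if $T\in\mathrm{FBU}$.

Define $h^T$ by \eqref{hk}, with $M:=6$ and $D_k:=\{(\lambda c,1-\lambda):\lambda\in[0,1],\ c\in C_k(U)\}$. An inequality $h_k^T(x)<r$ is witnessed by finitely many admissible maps. Their admissibility depends on finitely many sets $U_s$, hence on finitely many nodes of $T$. So this inequality defines an open set of trees, and $T\mapsto h^T$ is Borel.

As in the proof of Theorem \ref{convex}, $v_\beta(\Pb_{h^T})$ is the infimum of $6\|u-\phi\|+1-\lambda$ over $u\in\B_\beta(C(K_0))$ and $(\phi,1-\lambda)\in D$, where $\phi$ is then a generalized selector of mass $\lambda$. All these values lie in $[0,1]$. The last one is $0$, because $\bigcap_k\wcl{C_k(U)}\ne\emptyset$.

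If $u$ is continuous on $K_0$, then $u(j,t,\N^j)-u(j,t,\emptyset)\to0$ as $j\to\infty$. This forces $\lambda\le2\|u-\phi\|$, and so $v(\Pb_{h^T})=1$. If $U$ has a Borel selector, Lemma \ref{inclosure} and (B3) give $v_\B(\Pb_{h^T})=0$. If it has none, Lemma \ref{rigid}(ii) gives $\lambda\le4\|u-\phi\|$ for every $u\in\B(C(K_0))$, and so $v_\B(\Pb_{h^T})=1$.

Finally, \eqref{supinf} would imply
\[
T\in\mathrm{FBU}\iff\forall q\ \forall n\ \exists q'\ \ L(h^T,q,q')<1/n .
\]
The right-hand side is $\PI^1_2$, whereas a $\Sig^1_2$-complete set is not $\PI^1_2$.
\end{proof}

\section{When one or two limits are enough}\label{s6}

The next proposition shows that the space in Theorem \ref{linear} cannot be a $C(K)$ space in general. It also shows that ``G\^ateaux'' cannot be replaced by ``Fr\'echet'' in Theorem \ref{convex}.

\begin{prop}\label{collapse}
Let the functions $f_k$, $k\ge0$, be continuous and convex on $X$.
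\begin{itemize}
\item[(i)] If $X$ contains no copy of $\ell_1$, then $v_1(\Pb)=v(\Pb^{**})$.
\item[(ii)] If $X=C(K)$, with $K$ compact Hausdorff, and all the $f_k$ are Fr\'echet differentiable, then $v_2(\Pb)=v(\Pb^{**})$.
\end{itemize}
\end{prop}

\begin{proof}
Let $z$ be feasible for $(\Pb^{**})$, with $c_0:=f_0^{**}(z)<+\infty$, and put $c_k:=0$ for $k\ge1$. Take $(x_n)$ from Lemma \ref{approx}. We need a point $u$ of the stated class with $f_k^{**}(u)\le c_k$ for all $k$.

(i) By Rosenthal's theorem \cite{Ro}, $(x_n)$ has a weakly Cauchy subsequence. Let $u$ be its $w^{**}$-limit.

(ii) The closed unital algebra $Y$ generated by $(x_n)$ is isometric to $C(K')$, with $K'$ compact and metrizable. The restrictions $\varphi_k:=f_k|_Y$ have norm continuous derivatives \cite[Proposition 2.8]{Ph}, whose ranges are therefore separable. So all these ranges lie in $L_1(\mu)\subset Y^*$ for one finite positive measure $\mu$ on $K'$. By the Br\o ndsted--Rockafellar theorem, $\operatorname{dom}\varphi_k^*\subset L_1(\mu)$ as well.

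Let $z'\in Y^{**}$ be a cluster point of $(x_n)$. Its restriction to $L_1(\mu)$ is an element of $L_\infty(\mu)$, which has a bounded representative $u$ of Baire class $2$. Then $u\in\B_2(Y)\subset\B_2(X)$, and
\[
f_k^{**}(u)\le\varphi_k^{**}(u)=\varphi_k^{**}(z')\le c_k\qquad(k\ge0).\qedhere
\]
\end{proof}

\begin{exam}\label{ex}
Let $a_0\ge a_1\ge a_2$, and let $P_1$, $P_2$ be disjoint countable dense subsets of $(\frac12,1)$. On $C[0,1]\times\R^2$, which is isomorphic to $C[0,1]$, consider the regular linear program
\[
\left\{\begin{array}{l}
\inf\ a_2+(a_0-a_1)y_1+(a_1-a_2)y_2\\
\text{s.t. } 1+x(0)-x(1/n)\le y_1,\quad n\ge3,\\
\phantom{\text{s.t. }} 1+x(q)-x(p)\le y_2,\quad p\in P_1,\ q\in P_2,\\
\phantom{\text{s.t. }} y_1\ge0,\ y_2\ge0 .
\end{array}\right.
\]
If $x$ is continuous, then $y_1\ge1$. If $x$ is of Baire class $1$, it has a point of continuity in $(\frac12,1)$, and so $y_2\ge1$. Put $N:=\{1/n:n\ge3\}$. The feasible points $(0,1,1)$, $(\chi_N,0,1)$ and $(\chi_{N\cup P_1},0,0)$ have classes $0$, $1$ and $2$. Hence $v_0=a_0$, $v_1=a_1$, and $v_\alpha=a_2$ for all $\alpha\ge2$.
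\end{exam}

\begin{cor}
\begin{itemize}
\item[(i)] The real-valued profiles of regular programs on $C[0,1]$ with G\^ateaux differentiable data are all the nonincreasing functions on $[0,\omega_1]$. With Fr\'echet differentiable data, or with affine data, they are exactly the nonincreasing functions that are constant on $[2,\omega_1]$.
\item[(ii)] Let $K$ be compact Hausdorff. If $K$ is scattered, every profile on $C(K)$ is constant on $[1,\omega_1]$. Otherwise, every nonincreasing real function on $[0,\omega_1]$ is the profile of a regular program on $C(K)$.
\end{itemize}
\end{cor}

\begin{proof}
Assertion (i) combines Theorem \ref{convex}, Proposition \ref{collapse}(ii) and Example \ref{ex}. For (ii), $C(K)$ contains no copy of $\ell_1$ if $K$ is scattered, and contains $C[0,1]$ otherwise \cite{PS}. Apply Proposition \ref{collapse}(i) and Theorem \ref{convex}.
\end{proof}

\section{Conclusions}\label{s7}

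\begin{enumerate}
\item The gap between $(\Pb)$ and $(\Pb^{**})$ can be distributed in any prescribed way among the Baire classes of the bidual and the points beyond them. Linearity, separability and the Slater condition together do not restrict this distribution.

\item On $C[0,1]$, the value of a relaxed program may be approachable by Borel functions only from an arbitrarily high class onwards, or not at all. Fr\'echet differentiability of the data brings the required class down to two, and this bound is sharp.

\item All the programs constructed here are regular. By \cite[Theorem 6]{CHL}, the reinforced relaxation of Correa, Hantoute and L\'opez removes all their jumps at once.

\item The values of $(\Pb)$ and $(\Pb^{**})$ are Borel functions of the data in the model of Section \ref{s5}, while the intermediate value $v_\B(\Pb)$ has no sup--inf representation. In this sense, relaxing to the whole bidual is simpler than relaxing by iterated sequences.

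\item The separable space in Theorem \ref{linear} depends on the positions of the jumps. We do not know whether one separable space realizes all profiles with affine data.
\end{enumerate}

\end{document}
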